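# An Elementary Proof of the Strong Approximation for Multivariate Integrated Empirical Processes in the Scalarizable Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the $p$-fold integrated empirical process of an i.i.d. sample with continuous distribution function $F$ on $[0,1]^d$. Assume the scalarizable regime, in which the iterated integrals are polynomials in the distribution functions, as they are for $d=1$. Bouzebda (2026) showed that the process is then almost surely within $O(n^{-1/(2(2d-1))}\log n)$ of a weighted $F$-Brownian bridge. We give a short self-contained proof, which yields the rate $n^{-1/2}\log n$ in every dimension and an exponential inequality. No coupling theorem, quantile inequality or law of the iterated logarithm is quoted. The hypothesis is shown to make the sample one-dimensional, the bridges are written down explicitly, and the binomial–normal comparison is obtained from an integration by parts. Under the same hypothesis, an appendix recovers Bouzebda's approximation by a Kiefer process.

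**Keywords:** Integrated empirical process; strong approximation; Brownian bridge; quantile coupling; Stein kernel

**MSC (2020):** 60F17, 60F15, 62G30

## 1 Introduction

Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. random vectors in $[0,1]^d$ whose distribution function $F$ is continuous on $\mathbb R^d$. Inequalities and minima of vectors are taken coordinate by coordinate. Write $\mathbb F_n$ for the empirical distribution function of the first $n$ observations, and $\alpha_n:=\sqrt n(\mathbb F_n-F)$. Starting from $F^{(0)}:=F$ and $\mathbb F_n^{(0)}:=\mathbb F_n$, set
$$
F^{(p)}(\mathbf u):=\int_{[\mathbf 0,\mathbf u]}F^{(p-1)}\,dF,\qquad
\mathbb F_n^{(p)}(\mathbf u):=\int_{[\mathbf 0,\mathbf u]}\mathbb F_n^{(p-1)}\,d\mathbb F_n,\qquad p\ge1 .
$$
The $p$-fold integrated empirical process is $\alpha_n^{(p)}:=\sqrt n\,(\mathbb F_n^{(p)}-F^{(p)})$.

Henze and Nikitin [9] used the case $d=p=1$ for goodness-of-fit testing. For $d=1$ and every $p$, Alvarez-Andrade, Bouzebda and Lachal [1] deduced a strong approximation at rate $n^{-1/2}\log n$ from the theorem of Komlós, Major and Tusnády (KMT) [11]. Bouzebda [4] treated general $d$ under Assumption 1 below. His main result, [4, Theorem 2.5], provides $F$-Brownian bridges $\mathbb B_{n,F}$ such that
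$$
\sup_{\mathbf u\in[0,1]^d}\Big|\alpha_n^{(p)}(\mathbf u)-\frac{F(\mathbf u)^p}{p!}\,\mathbb B_{n,F}(\mathbf u)\Big|
=O\big(n^{-1/(2(2d-1))}\log n\big)\quad\text{a.s.}\tag{1.1}
$$
The proof expands $\alpha_n^{(p)}$ in powers of $\alpha_n$. It then quotes a law of the iterated logarithm for VC classes and Borisov's multivariate coupling [3], which carries the real difficulty.

Our first objective is to remove these two tools. It is noted in [4] that a totally ordered support implies Assumption 1. We use a converse: the assumption forces $\alpha_n$ to be a uniform empirical process evaluated at $F(\mathbf u)$. A reader who accepts the KMT theorem therefore needs only Proposition 4.1 and Section 4.1, which together take about a page.

Our second objective is to dispense with the KMT theorem too, by proving it briefly. Its dyadic proof rests on a coupling of binomial and normal variables. This is usually Tusnády's inequality, proved by fine estimates of binomial probabilities [5, 6]. Chatterjee [7] obtained an exponential-moment substitute from a Stein kernel and the Schauder–Tychonoff fixed point theorem. Krishnapur [12] gave two more elementary proofs. Both couple walks of lengths $N,4N,16N,\dots$ and pass to the limit, one by comparing binomial coefficients and the other by coupling Markov chains. Here the required bound comes from one integration by parts along the quantile map and the inequality between arithmetic and geometric means.

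Several ingredients are borrowed. The dyadic construction is that of [11]. The estimate along a branch, through square roots of the counts, is adapted from the classical argument as presented by Pollard [14, Chapter 10]. The smoothing of the binomial law, its Stein kernel (4.2), and the existence of a coupling satisfying (4.3) are due to Chatterjee [7]; see [13] for related transport inequalities. Our contribution is the reduction to dimension one and the direct derivation of (4.3), which we have not found in the literature.

Section 2 states the results and Section 3 comments on their scope. The proof of the main theorem occupies Section 4. The appendix treats the Kiefer process.

## 2 Strong approximation

We fix $p\ge1$ and work under the hypothesis of [4].

**Assumption 1 (Scalarizable regime).** There are constants $a_1^{(p)},\dots,a_p^{(p)}$, depending only on $p$, such that almost surely, for all $n$ and all $\mathbf u\in[0,1]^d$,
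$$
F^{(p)}(\mathbf u)=\frac{F(\mathbf u)^{p+1}}{(p+1)!},\qquad
\mathbb F_n^{(p)}(\mathbf u)=\frac{\mathbb F_n(\mathbf u)^{p+1}}{(p+1)!}+\sum_{k=1}^p a_k^{(p)}\frac{\mathbb F_n(\mathbf u)^k}{n^{p-k+1}} .
$$

Put $A_p:=\sum_k|a_k^{(p)}|$. We write $\|\cdot\|_\infty$ for the supremum over the index set and $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm.

### Gaussian reference processes

An *$F$-Brownian bridge* is a centered Gaussian process on $[0,1]^d$ with covariance $F(\mathbf u\wedge\mathbf v)-F(\mathbf u)F(\mathbf v)$. An *$F$-Kiefer process* is a centered Gaussian process on $[0,\infty)\times[0,1]^d$ with covariance $(s\wedge s')\big(F(\mathbf u\wedge\mathbf v)-F(\mathbf u)F(\mathbf v)\big)$. They are called *standard* when $d=1$ and $F(t)=t$.

The dyadic intervals of generation $j\ge0$ are the $2^j$ intervals $I=(i2^{-j},(i+1)2^{-j}]$ contained in $(0,1]$. Let $h_I(t):=\operatorname{dist}(t,\mathbb R\setminus I)/|I|$ be the tent of height $1/2$ over $I$. We use two textbook facts.

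**(B1)** (Lévy's construction; see [10, Section 2.3].) If the $Z_I$ are independent standard normal variables, then $\sum_I|I|^{1/2}Z_Ih_I$, summed generation by generation, converges uniformly a.s. to a standard Brownian bridge.

**(B2)** (Reflection principle; see [2, Section 11].) A standard Brownian bridge $B$ satisfies $\mathbb P\{\|B\|_\infty>y\}\le2e^{-2y^2}$ for $y\ge0$.

### Approximation by Brownian bridges

**Theorem 2.1.** *Suppose that Assumption 1 holds. After adjoining countably many independent uniform variables to the probability space, one can define $F$-Brownian bridges $\mathbb B_{n,F}$ such that, for all $n\ge1$ and $x\ge0$,*
$$
\mathbb P\Big\{\Big\|\alpha_n^{(p)}-\frac{F^p}{p!}\,\mathbb B_{n,F}\Big\|_\infty>\frac{A_p+540\log n+181x}{\sqrt n}\Big\}\le56\,e^{-x}.\tag{2.1}
$$
*Consequently,*
$$
\Big\|\alpha_n^{(p)}-\frac{F^p}{p!}\,\mathbb B_{n,F}\Big\|_\infty=O\big(n^{-1/2}\log n\big)\quad\text{a.s.}\tag{2.2}
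$$

Since $1/(2(2d-1))\le1/2$, this proves (1.1) for every $d$, and improves it for $d\ge2$.

**Remark 2.2.** For $d=1$, (1.1) and the estimate (4.8) below imply that $\alpha_n-\mathbb B_{n,F}=O(n^{-1/2}\log n)$ a.s., uniformly on $\{F\ge1/2\}$. Any proof of (1.1) must thus produce a coupling with the KMT rate. This is why we prove that coupling instead of quoting it.

**Remark 2.3.** In [4] the symbol $\mathbb B_{n,F}$ is introduced for independent copies of the bridge. Independence in $n$ is not stated in [4, Theorem 2.5], and it cannot be required. Indeed, take $\mathbf u$ with $F(\mathbf u)=1/2$. Since $\alpha_{n+1}(\mathbf u)-\alpha_n(\mathbf u)=O(n^{-1/2})$, relations (1.1) and (4.8) force $\mathbb B_{n+1,F}(\mathbf u)-\mathbb B_{n,F}(\mathbf u)\to0$ a.s. For independent bridges this difference has law $N(0,1/2)$ for every $n$.

### Approximation by a Kiefer process

**Theorem 2.4.** *Suppose that Assumption 1 holds. On an extension of the probability space there is an $F$-Kiefer process $\Gamma_F$ such that*
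$$
\Big\|\sqrt n\,\alpha_n^{(p)}-\frac{F^p}{p!}\,\Gamma_F(n,\cdot)\Big\|_\infty=O\big(n^{1/4}(\log n)^{3/2}\big)\quad\text{a.s.}
$$

This contains [4, Theorem 2.8], where the rate is $n^{1/2-1/(4d)}(\log n)^{3/2}$. It plays no part in the proof of Theorem 2.1. It is not sharp: for $d=1$, the rate $(\log n)^2$ is derived in [1] from the KMT theorem for Kiefer processes.

## 3 Conclusion and perspectives

The dependence on $d$ in (1.1) comes from the coupling used in [4], and not from the process. Proposition 4.1 also shows how narrow Assumption 1 is. By (4.1), it forces $F$ to be the minimum of its marginal distribution functions, so the coordinates are comonotone. For other laws the linear term of $\alpha_n^{(p)}$ is given by the influence function described in [4, Section 8.8]. We make no claim about that case.

## 4 Mathematical developments

Three propositions precede the proof of Theorem 2.1. The first reduces the problem to dimension one.

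**Proposition 4.1 (Reduction to a uniform sample).** *Under Assumption 1, the variables $U_i:=F(\mathbf X_i)$ are independent and uniform on $[0,1]$. Almost surely, for all $i$ and $\mathbf u$,*
$$
\mathbf X_i\le\mathbf u\iff U_i\le F(\mathbf u).
$$
*In particular,*
$$
F(\mathbf u\wedge\mathbf v)=F(\mathbf u)\wedge F(\mathbf v).\tag{4.1}
$$

*Proof.* By Fubini's theorem and Assumption 1,
$$
\mathbb P\{\mathbf X_{p+1}\le\dots\le\mathbf X_1\}=F^{(p)}(1,\dots,1)=\frac1{(p+1)!}.
$$
Permuting the indices gives $(p+1)!$ events of this probability. They are a.s. disjoint, because continuity of $F$ excludes ties. Hence one of them occurs a.s., so $\mathbf X_1$ and $\mathbf X_2$ are a.s. comparable. By symmetry, $\mathbb EU_1=\mathbb P\{\mathbf X_2\le\mathbf X_1\}=1/2$.

By continuity, each $t\in[0,1]$ equals $F(\mathbf u)$ for some $\mathbf u$. The inclusion
$$
\{\mathbf X_1\le\mathbf u\}\subset\{U_1\le F(\mathbf u)\}
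$$
then gives $\mathbb P\{U_1\le t\}\ge t$. Both sides of this inequality have integral $1/2$ over $[0,1]$, so $U_1$ is uniform.

The two events in the inclusion now have the same probability. They therefore coincide a.s., simultaneously for all rational $\mathbf u$. Both indicators are right-continuous in $\mathbf u$, so they coincide for all $\mathbf u$. Computing $\mathbb P\{\mathbf X_1\le\mathbf u,\ \mathbf X_1\le\mathbf v\}$ gives (4.1). $\square$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Proposition 4.2 (Binomial–normal coupling).** *Let $S$ be a sum of $N\ge0$ independent symmetric signs, and let $V$ be uniform on $(-1,1)$ and independent of $S$. Let $H_N$ be the distribution function of $W:=S+V$. Put*
$$
Z:=\Phi^{-1}(H_N(W)),\qquad Y:=|S|/\sqrt N,\qquad \xi:=|S-\sqrt N\,Z|+Y^2+Z^2,
$$
*with $Y:=0$ if $N=0$. Then $Z$ is standard normal and $\mathbb E\,e^{\xi/30}\le3$.*

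*Proof.* The variable $Z$ is standard normal because $H_N$ is continuous. The moments of a sign are dominated by those of $Z$. Expanding powers thus gives $\|Y\|_{2k}\le\|Z\|_{2k}\le\sqrt{2k-1}$ for integers $k\ge1$. In Steps 1 and 2 we take $N\ge1$ and write $\sigma:=\sqrt N$.

*Step 1: The Stein kernel.* Let $\pi_s:=\mathbb P\{S=s\}$ for $s=-N,-N+2,\dots,N$. The density $f$ of $W$ equals $\pi_s/2$ on $(s-1,s+1)$. From $(N+r)\pi_r=(N-r+2)\pi_{r-2}$ we get
$$
2r\pi_r=(N-r+2)\pi_{r-2}-(N-r)\pi_r .
$$
Telescoping gives $\sum_{r>s}r\pi_r=(N-s)\pi_s/2$. Adding the integral over $(w,s+1)$, we find for $w=s+v$ with $|v|<1$ that
$$
\int_w^\infty yf(y)\,dy=\tau(w)f(w),\qquad \tau(w):=N-sv+\frac{1-v^2}2\ge0.\tag{4.2}
$$
Hence $|\sqrt{\tau(W)}-\sigma|\le|\tau(W)-N|/\sigma\le Y+1/2$.

*Step 2: Integration by parts.* We have $W=T(Z)$, where $T:=H_N^{-1}\circ\Phi$. The step function $f$ is bounded below on its support. So $T$ is Lipschitz, and $T'=\varphi/f(T)>0$ outside finitely many points. Set
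$$
D(z):=T(z)-\sigma z,\qquad Q(z):=\int_z^\infty D(y)\varphi(y)\,dy .
$$
The substitution $w=T(y)$ and (4.2) give $\int_z^\infty T\varphi=\tau(T(z))f(T(z))$. Also $\int_z^\infty y\varphi(y)\,dy=\varphi(z)$. Therefore $Q=(\tau(T)/T'-\sigma)\varphi$, and the inequality between arithmetic and geometric means yields
$$
\frac{D'Q}{\varphi}=(T'-\sigma)\Big(\frac{\tau(T)}{T'}-\sigma\Big)
=\tau(T)+\sigma^2-\sigma\Big(T'+\frac{\tau(T)}{T'}\Big)\le\big(\sqrt{\tau(T)}-\sigma\big)^2 .
$$
The function $D$ is Lipschitz and $\int D\varphi=0$, so $Q(z)=O(e^{-z^2/4})$ as $|z|\to\infty$. Since $Q'=-D\varphi$, we may integrate by parts without boundary terms:
$$
\int D^{2k}\varphi=(2k-1)\int D^{2k-2}D'Q\le(2k-1)\int D^{2k-2}\big(\sqrt{\tau(T)}-\sigma\big)^2\varphi .
$$
Hölder's inequality now gives
$$
\|W-\sigma Z\|_{2k}\le\sqrt{2k-1}\,\big\|\sqrt{\tau(W)}-\sigma\big\|_{2k}.\tag{4.3}
$$
By Step 1 and $|V|\le1$,
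$$
\|S-\sqrt N\,Z\|_{2k}\le1+\sqrt{2k-1}\,\big(\sqrt{2k-1}+\tfrac12\big)\le3k .
$$
This bound is trivially true for $N=0$ as well.

*Step 3: The exponential moment.* We have $\|\xi\|_{2k}\le3k+4k+4k=11k$. Using $(2k)!\ge(2k/e)^{2k}$ and $11e<30$,
$$
\mathbb E\,e^{\xi/30}\le2\,\mathbb E\cosh(\xi/30)\le2\sum_{k\ge0}\Big(\frac{11e}{60}\Big)^{2k}\le\frac83 .\qquad\square
$$

The third proposition is the KMT inequality [11]. For independent uniform variables $U_i$, put
$$
\gamma_n(t):=\sum_{i=1}^n\big(\mathbf 1_{\{U_i\le t\}}-t\big),\qquad t\in[0,1].
$$

**Proposition 4.3 (Coupling of the uniform process).** *Let the $V_I$, indexed by the dyadic intervals, be uniform on $(-1,1)$, mutually independent and independent of the $U_i$. For each $n\ge1$ there is a standard Brownian bridge $B_n$, which is a function of $U_1,\dots,U_n$ and the $V_I$, such that $\Delta_n:=\|\gamma_n-\sqrt n\,B_n\|_\infty$ satisfies*
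$$
\mathbb P\{\Delta_n>y\}\le54\,n^3e^{-y/90},\qquad y\ge0.\tag{4.4}
$$

*Proof.* *Step 1: Definition of the bridge.* Let $N_I$ count the points $U_1,\dots,U_n$ in $I$. Let $S_I$ be the count in the left half of $I$ minus the count in the right half. Define $Z_I,Y_I,\xi_I$ from $N_I,S_I,V_I$ by the formulas of Proposition 4.2, and set
$$
B_n:=\sum_I|I|^{1/2}Z_Ih_I .
$$

Let $\mathcal F_j$ be generated by the intervals of generation $j$ in which $U_1,\dots,U_n$ fall, together with the $V_I$ of earlier generations. Given $\mathcal F_j$, each point chooses a half of its interval by an independent fair coin. So the pairs $(S_I,V_I)$ of generation $j$ are conditionally independent, and each is distributed as in Proposition 4.2 with $N=N_I$. Thus, given $\mathcal F_j$, the $Z_I$ of generation $j$ are independent and standard normal, and
$$
\mathbb E\big[e^{\xi_I/30}\mid\mathcal F_j\big]\le3.\tag{4.5}
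$$
These $Z_I$ and $\xi_I$ are $\mathcal F_{j+1}$-measurable. It follows that all the $Z_I$ are independent, and $B_n$ is a standard bridge by (B1).

*Step 2: The error along a branch.* Put $m:=\lceil\log_2n\rceil$, and let $L$ denote piecewise linear interpolation at the multiples of $2^{-m}$. Inserting the midpoint $c$ of $I=(a,b]$ as a new node changes the interpolant of $\gamma_n$ by
$$
\big(2\gamma_n(c)-\gamma_n(a)-\gamma_n(b)\big)h_I=S_Ih_I .
$$
Since $\gamma_n(0)=\gamma_n(1)=0$ a.s., we obtain
$$
L\gamma_n-\sqrt n\,LB_n=\sum_{|I|>2^{-m}}\big(S_I-\sqrt{n|I|}\,Z_I\big)h_I .
$$

Fix an interval $J$ of generation $m$. Let $I_0\supset\dots\supset I_m=J$ be the dyadic intervals containing it, and abbreviate the subscript $I_j$ to $j$. Put $\delta_j:=|\sqrt{N_j}-\sqrt{n2^{-j}}|$, so that $\delta_0=0$. We have $2N_{j+1}=N_j\pm S_j$ and $|\sqrt{N_j\pm S_j}-\sqrt{N_j}|\le Y_j$. Hence $\sqrt2\,\delta_{j+1}\le\delta_j+Y_j$, and so
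$$
2\delta_{j+1}^2\le\tfrac32\delta_j^2+3Y_j^2 .
$$
Summing over $j<m$ gives $\sum_{j<m}\delta_j^2\le6\sum_{j<m}Y_j^2$. Since $\delta_j|Z_j|\le\delta_j^2/4+Z_j^2$, we conclude that on $J$
$$
|L\gamma_n-\sqrt n\,LB_n|\le\frac12\sum_{j<m}\Big(|S_j-\sqrt{N_j}\,Z_j|+\delta_j|Z_j|\Big)\le\sum_{j<m}\xi_j=:\Sigma_J.\tag{4.6}
$$
Successive conditioning in (4.5) gives $\mathbb E\,e^{\Sigma_J/30}\le3^m$.

*Step 3: The error inside a cell.* The function $\gamma_n(t)+nt$ is nondecreasing and rises by $N_J$ across $J$. So $|\gamma_n-L\gamma_n|\le N_J$ on $J$. Moreover,
$$
\mathbb E\,e^{N_J}=\big(1+(e-1)2^{-m}\big)^n\le e^{e-1}<6 .
$$
On $J$ we also have $B_n-LB_n=\sum_{I\subset J}|I|^{1/2}Z_Ih_I$. By (B1), after rescaling $J$ to $[0,1]$, this is $2^{-m/2}$ times a standard bridge. Let $M_J$ be the supremum norm of that bridge. Then $\sqrt n\,|B_n-LB_n|\le M_J$ on $J$.

*Step 4: Union bound.* We have shown that $\Delta_n\le\max_J(\Sigma_J+N_J+M_J)$. For $y\ge1$, Markov's inequality and (B2) give
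$$
\mathbb P\{\Delta_n>3y\}\le2^m\big(3^me^{-y/30}+6e^{-y}+2e^{-2y^2}\big)\le9\cdot6^me^{-y/30}\le54\,n^3e^{-y/30}.
$$
For $y<1$ the last expression exceeds $1$. This proves (4.4). $\square$

### 4.1 Proof of Theorem 2.1

Apply Proposition 4.3 to $U_i=F(\mathbf X_i)$, with the same variables $V_I$ for all $n$, and set $\mathbb B_{n,F}:=B_n\circ F$. By (4.1), this is an $F$-Brownian bridge. By Proposition 4.1, $\sqrt n\,\alpha_n=\gamma_n\circ F$ a.s., and hence
$$
\sqrt n\,\|\alpha_n-\mathbb B_{n,F}\|_\infty\le\Delta_n.\tag{4.7}
$$

The second derivative of $x^{p+1}/(p+1)!$ lies between $0$ and $1$ on $[0,1]$. Taylor's formula and Assumption 1 therefore give
$$
\sqrt n\,\Big\|\alpha_n^{(p)}-\frac{F^p}{p!}\,\alpha_n\Big\|_\infty\le A_p+\frac12\|\alpha_n\|_\infty^2\le A_p+\frac12\|B_n\|_\infty^2+\Delta_n.\tag{4.8}
$$
The second inequality uses $a^2\le b^2+2a(a-b)$ with $a=\alpha_n(\mathbf u)$ and $b=\mathbb B_{n,F}(\mathbf u)$, together with $|a|\le\sqrt n$ and (4.7). Combining (4.7) and (4.8),
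$$
\sqrt n\,\Big\|\alpha_n^{(p)}-\frac{F^p}{p!}\,\mathbb B_{n,F}\Big\|_\infty\le A_p+2\Delta_n+\frac12\|B_n\|_\infty^2 .
$$
By (4.4) and (B2),
$$
\mathbb P\{\Delta_n>270\log n+90x\}\le54e^{-x},\qquad \mathbb P\{\|B_n\|_\infty^2>x/2\}\le2e^{-x}.
$$
This proves (2.1). Taking $x=2\log n$ and applying the Borel–Cantelli lemma gives (2.2). It also shows that the right side of (4.8) is $O(\log n)$ a.s. $\square$

## 5 Appendix: Proof of Theorem 2.4

We use the standard blocking method for passing from bridges to a Kiefer process; compare [8]. Here $C$ denotes an absolute constant that may change from line to line.

*Step 1: Construction.* Apply Proposition 4.3 to each block $\{U_i:(k-1)^2<i\le k^2\}$, with a new family $(V_I)$ for each block. This gives independent standard bridges $B^{[k]}$ and independent centered processes
$$
R_k:=\gamma_{k^2}-\gamma_{(k-1)^2}-\sqrt{2k-1}\,B^{[k]},\qquad \gamma_0:=0 .
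$$
The processes $\sqrt{2k-1}\,B^{[k]}$ have the joint law of the increments $K(k^2,\cdot)-K((k-1)^2,\cdot)$ of a standard Kiefer process $K$. Draw $K$ from its conditional law given that its increments take these values. Then
$$
\gamma_{k^2}-K(k^2,\cdot)=\sum_{l\le k}R_l .
$$

*Step 2: The times $k^2$.* Let $k\ge2$ and $q:=4\log k$. Integrating (4.4) gives $\|R_l(t)\|_q\le C\log k$ for $l\le k$. Symmetrization and Khintchine's inequality then yield
$$
\Big\|\sum_{l\le k}R_l(t)\Big\|_q\le2\sqrt q\,\Big(\sum_{l\le k}\|R_l(t)\|_q^2\Big)^{1/2}\le C\sqrt k\,(\log k)^{3/2}.
$$
The sum exceeds $e$ times this bound in absolute value with probability at most $e^{-q}=k^{-4}$. By Borel–Cantelli, it is a.s. $O(\sqrt k(\log k)^{3/2})$, uniformly over the grid $t=i/k^2$, $0\le i\le k^2$.

Between consecutive grid points $a<b$, monotonicity gives $\gamma_{k^2}(a)-1\le\gamma_{k^2}(t)\le\gamma_{k^2}(b)+1$. On $[a,b]$, the process $K(k^2,\cdot)$ is its chord plus a standard bridge rescaled in time. The rise of the chord is centered normal with variance at most $1$. By (B2) and Borel–Cantelli, the largest oscillation of $K(k^2,\cdot)$ over these cells is a.s. $O(\sqrt{\log k})$. Hence
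$$
\|\gamma_{k^2}-K(k^2,\cdot)\|_\infty=O\big(\sqrt k\,(\log k)^{3/2}\big)\quad\text{a.s.}
$$

*Step 3: Intermediate times.* Let $n=k^2+r$ with $1\le r\le2k$. Then $\gamma_n-\gamma_{k^2}$ has the law of $\gamma_r$, and $K(n,\cdot)-K(k^2,\cdot)$ is $\sqrt r$ times a standard bridge. By (4.4) and (B2), both have supremum norm at most $C\sqrt{k\log k}$ outside an event of probability $O(k^{-3})$. These probabilities are summable over $r$ and $k$, so
$$
\|\gamma_n-K(n,\cdot)\|_\infty=O\big(n^{1/4}(\log n)^{3/2}\big)\quad\text{a.s.}
$$

By (4.1), $\Gamma_F(s,\mathbf u):=K(s,F(\mathbf u))$ is an $F$-Kiefer process. We have $\sqrt n\,\alpha_n=\gamma_n\circ F$, and the left side of (4.8), which depends only on the sample, is $O(\log n)$ a.s. The theorem follows. $\square$
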